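# Alternating without Descent: Greedy Coin Passing Approaches Linear Arrow-Debreu Market Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lu and Lu proposed solving the Devanur–Garg–Végh program for linear bijective markets by alternating a global projected-gradient step with a local step in which each agent finds her best bang per buck. We ask whether the global step is needed. We replace it by a single payment: an agent who holds a coin hands it to a seller offering her the best bang per buck, and that seller's price rises by one. In every strongly connected market, with any number $k$ of coins, any schedule and any tie-breaking, the normalized payments approach the set of equilibria. With $m$ edges, the program's objective per unit of money is at most $\varepsilon$ after $k\log(2k)\,m^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ payments, whatever the utilities. For almost all utilities, the distance to the equilibrium set after $t$ payments is $O(\log t/t)$, and this order is attained. The original descent scheme, in contrast, can stop at a non-equilibrium with two agents.

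## 1 Introduction

In an exchange market, agents sell what they own and use the proceeds to buy what they want. Prices form an equilibrium in the sense of Arrow and Debreu [2] when two requirements are met:

- *Buyer optimality*: each agent obtains a best bundle among those her income can buy.
- *Market clearance*: each good is sold exactly.

We study linear *bijective* markets, to which Jain [15] reduced general linear exchange markets. Agent $i\in A=\{1,\dots,n\}$, with $n\ge2$, owns one unit of good $i$ and has utility $u_{ij}\ge0$ per unit of good $j$. Let $E=\{ij:u_{ij}>0\}$, which may contain loops, and let $m=|E|$. Throughout, **the digraph $(A,E)$ is strongly connected**. Finding an equilibrium reduces to this case whenever one exists [11].

Devanur, Garg and Végh [7] showed that the equilibria are the optimal solutions of

$$
\begin{aligned}
\min\quad&\Phi(\mathbf b,\boldsymbol\beta)=\sum_j p_j\log\frac{p_j}{\beta_j}-\sum_{ij\in E}b_{ij}\log u_{ij}\\
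\text{s.t.}\quad&\sum_i b_{ij}=p_j\ \ \forall j,\qquad \sum_j b_{ij}=p_i\ \ \forall i,\\
&u_{ij}\beta_i\le p_j\ \ \forall ij\in E,\qquad \mathbf p\ge1,\quad \mathbf b,\boldsymbol\beta\ge0 .
\end{aligned}\tag{1}
$$

Here $b_{ij}$ is the money that $i$ pays to $j$, and $1/\beta_i$ bounds the bang per buck $u_{ij}/p_j$ available to $i$.

**Alternating Descent.** Chen, Lu and Lu [5] repeat two steps. The first is a gradient step in $\mathbf b$, projected onto the feasible set with $\boldsymbol\beta$ fixed. The second sets $\beta_i=\min_j p_j/u_{ij}$. Each agent can perform the second step alone, but the projection involves the whole market. The constraints that couple the two blocks also create a more serious difficulty.

**Proposition 1.** *There is a two-agent market with a feasible point of (1) that is not an equilibrium and is fixed by both steps, for every learning rate.*

The example is in Appendix A. It shows that the convergence theorem in the arXiv version of [5] cannot hold from every feasible start. The descent lemma there applies only while $\mathbf b$ is far from optimal for the current $\boldsymbol\beta$.

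The second step tells each agent where her money is best spent. What happens if she simply spends it there, with no gradient, projection or learning rate?

### 1.1 Our Results: Coin Passing in Bijective Markets

Place $k\ge1$ coins among the agents and set every price to one. Then alternate between two steps:

1. Some agent holding a coin pays it to a seller who offers her the best bang per buck. That seller's price rises by one.
2. The agents update $\boldsymbol\beta$ as in [5].

An adversary may choose the paying agent and break ties. No payment is ever undone. Prices only rise, so the coupling constraints need no enforcement. Since coins are conserved, each agent's spending stays within $k$ of her income.

We prove the following for every run.

- The payments per unit of time approach the set of equilibria, and every agent's utility converges to its equilibrium value (Corollary 1).
- For $0<\varepsilon\le1/2$, the money-weighted average logarithmic loss in bang per buck is at most $\varepsilon$ after $k\log(2k)\,m^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ payments. The bound does not involve the utilities (Theorem 2).
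- For each digraph and almost all utilities, the distance to the equilibrium set is $O(\log t/t)$, with a constant depending on the market and $k$ (Theorem 3 and Proposition 2).

The last order is attained, and exceptional utilities can force distance $\Omega(t^{-1/2})$. When equilibria are not unique, the normalized prices need not converge to a single one (Proposition 3).

The idea is to give up descent. A payment from $i$ to $j$ *raises* $\Phi$ by about one. If $j$ remains best for $i$, the resulting rise of $\beta_i$ lowers $\Phi$ by about $p_i/p_j$. These ratios multiply to one around a cycle, so their average is at least one. Thus $\Phi$ should stay nearly constant while the total money paid grows. The work lies in controlling agents who keep changing sellers.

### 1.2 Related Work

**Dynamics and computation for market equilibria.** Proportional response is mirror descent in Fisher markets [3], where it also tolerates asynchrony [17]. The closest result for linear exchange markets is by Brânzei, Devanur and Rabani [4]. They prove that synchronous proportional response converges in utilities and allocations, and that a lazy version also converges in prices. Their multiplicative bids avoid the discontinuity of linear demand, which obstructs tâtonnement.

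The auction of Garg and Kapoor [12] buys greedily, but it uses an accuracy parameter and takes goods back from outbid agents. To our knowledge, ours is the first parameter-free best-response process shown to approach equilibrium in these markets, and it does so under arbitrary schedules. We do not claim faster computation than auctions or centralized algorithms [11, 15, 19].

**Walks on networks.** With one coin and unit utilities, our process is *node counting*, the walk that moves to a least visited neighbor. It can take superpolynomial time to visit every vertex [1, 16]. Corollary 1 shows that, on every strongly connected digraph, all limit points of its visit frequencies are market equilibrium prices. Doshi, Hu and Eun [8] study a randomized relative built from a reversible chain with a known target distribution.

**Connection to fictitious play.** Best responses to accumulated counts also define fictitious play. Our use of intervals in which all relevant choices recur follows Robinson [18], and our derivative computation resembles the continuous-time analysis of Harris [13]. We also use two familiar devices: choosing a good time scale by pigeonhole, as in [9], and proving stability through a fluid limit, as in [6].

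## 2 Preliminaries

Logarithms are natural and distances are in $\ell_1$. A *circulation* is a nonnegative vector on $E$ whose inflow equals its outflow at each vertex. This common value is its *throughput*. A *signed circulation* may have negative entries.

Given positive prices, put $\beta_i=\min_{j:ij\in E}p_j/u_{ij}$, and call $ij$ a *best edge* if it attains the minimum. An *equilibrium* is a circulation whose throughput $\mathbf p$ is positive and which uses only best edges at prices $\mathbf p$. Its allocation is $x_{ij}=b_{ij}/p_j$, and agent $i$ receives utility $p_i/\beta_i$. Let $\mathcal E$ be the set of equilibria with $\sum_{ij}b_{ij}=1$.

### 2.1 The Convex Program as a Measure of Loss

**Theorem 1** (Gale [10]; see [7, Theorem 1 and Corollary 2]). *If every agent lies on a directed cycle, possibly a loop, then an equilibrium exists. Each agent has the same utility $U_i^*$ in all equilibria.*

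Define the *slack* $s_{ij}=\log\bigl(p_j/(u_{ij}\beta_i)\bigr)\ge0$. The balance equations turn the objective of (1) into

$$\Phi=\sum_{ij}b_{ij}s_{ij}.\tag{2}$$

Our iterates are balanced only up to an additive constant, and we take (2) as the definition of $\Phi$ for them. If $\Phi\le\varepsilon\sum b_{ij}$, then all but a $\sqrt\varepsilon$ fraction of the money has gone to goods whose current bang per buck is within a factor $e^{\sqrt\varepsilon}$ of the buyer's best.

## 3 Coin-Passing Algorithm

Start with $\mathbf b(0)=0$ and $k$ labelled coins placed arbitrarily. At all times $p_j(t)=1+\sum_i b_{ij}(t)$.

> **Algorithm 1.** Set $\beta_i(0)=\min_{j:ij\in E}1/u_{ij}$. For $t=0,1,\dots$:
>
> 1. Choose an agent $i$ holding a coin and a good $j$ with $p_j(t)=u_{ij}\beta_i(t)$. Move the coin to $j$ and increase $b_{ij}$ by one.
> 2. Set $\beta_i(t+1)=\min_{j:ij\in E}p_j(t+1)/u_{ij}$ for every $i$.

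A *run* is any sequence of such choices. Write $\Phi_t$ for (2) at time $t$, and $o_i=\sum_j b_{ij}$ for the spending of $i$. The number $p_i-1-o_i$ is the net change in the number of coins that $i$ holds. Hence

$$|p_i-1-o_i|\le k,\qquad \sum_i(p_i-o_i)_+\le n+k.\tag{3}$$

A payment to $j$ at price $p_j$ uses an edge of slack zero. Afterwards the edges into $j$ carry $p_j$ units in total, and their slacks have risen by at most $\log(1+1/p_j)$. No other slack rises. Each payment therefore adds at most one to $\Phi$, so

$$\Phi_t\le t.\tag{4}$$

### 3.1 Convergence

A *window* $W$ is a set of $N\ge1$ consecutive payments. Let $c_{ij}$ count its payments along $ij$, and let $c_j=\sum_i c_{ij}$. Number its payments to $j$ in order by $1,\dots,c_j$, and call these numbers *ranks*. For an edge used in $W$, let $r_{ij}$ be the rank of its last use. Define

$$L(W)=\sum_{ij:\,c_{ij}>0}c_{ij}\log\frac{c_j}{r_{ij}}\ \ge 0 .$$

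This quantity is large when buyers abandon a seller whom others go on paying. The first lemma shows that, up to a boundary term, this is the only way for $\Phi$ to grow.

**Lemma 1.** *Let $W$ consist of payments $t+1,\dots,t'$, and let $\Lambda\ge\log(t'+2)$. Then*

$$\Phi_{t'}-\Phi_t\le2L(W)+5(n+k)\Lambda .$$

The second lemma holds for any sequence of edges. Let $H(W)$ be the entropy of the distribution $(c_{ij}/N)_{ij}$.

**Lemma 2.** *Split a window $W$ of length $N$ into consecutive blocks $W_1,\dots,W_K$ of equal length, and put $I(W)=H(W)-\frac1K\sum_aH(W_a)$.*

*(a) $L(W)\le N\bigl(I(W)+2/\sqrt K\bigr)$.*

*(b) If every edge used in $W$ is used in $W_K$, then $L(W)\le N\bigl(1+\log(K+1)\bigr)/K$.*

We prove the lemmas in Sections 3.2 and 3.3. First we derive the main theorem.

**Theorem 2.** *For every run on a strongly connected market and all integers $t\ge1$, $h\ge1$, $K\ge2$,*

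$$\frac{\Phi_t}{t}\le\frac{2\log m}{h}+\frac4{\sqrt K}+\frac{6(n+k)K^h\log(t+2)}{t},\tag{5}$$

$$\frac{\Phi_t}{t}\le\frac{14(n+k)\log(t+2)}{t^{1/(m+1)}}.\tag{6}$$

*In particular, there is an absolute constant $C$ such that $\Phi_t\le\varepsilon t$ whenever $0<\varepsilon\le1/2$ and $t\ge k\log(2k)\,m^{C\varepsilon^{-1}\log(1/\varepsilon)}$.*

*Proof.* Put $\Lambda=\log(t+2)>1$.

For (5), we may assume $t\ge K^h$ by (4). Set aside the first $t\bmod K^h$ payments, after which $\Phi\le K^h$. For $\ell=0,\dots,h$, split the remaining payments into $K^\ell$ equal windows, and let $H_\ell$ be their average entropy. The average of $I(W)$ at level $\ell$ is $H_\ell-H_{\ell+1}$. Since $H_0\le\log m$ and $H_h\ge0$, this average is at most $(\log m)/h$ for some $\ell<h$. Summing Lemmas 1 and 2(a) over that level gives

$$\Phi_t\le K^h+2t\Bigl(\frac{\log m}{h}+\frac2{\sqrt K}\Bigr)+5(n+k)K^\ell\Lambda,$$

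which implies (5).

For the last assertion, take $h=\lceil8\varepsilon^{-1}\log m\rceil$ and $K=\lceil256/\varepsilon^2\rceil$. It then suffices that $t/\log(t+2)\ge12(n+k)K^h/\varepsilon$. This holds in the stated range, because $2\le n\le m$ and $K^h=m^{O(\varepsilon^{-1}\log(1/\varepsilon))}$.

For (6), put $K=\lfloor t^{1/(m+1)}\rfloor$. If $K=1$, use (4). Otherwise cut windows off the end of the run while at least $K^m$ payments remain, as follows. Let $E_\ell$ be the set of edges used in the last $K^\ell$ remaining payments. The sets $E_0\subseteq\dots\subseteq E_m$ are nonempty, so $E_\ell=E_{\ell+1}$ for some $\ell<m$. Cut off the last $N=K^{\ell+1}$ payments.

By Lemmas 1 and 2(b), and because $N\ge K$, this window raises $\Phi$ by at most $(4+5(n+k))\Lambda N/K$. The initial segment left over contributes at most $K^m\le t/K$. Thus $\Phi_t\le7(n+k)\Lambda t/K$, and $K\ge t^{1/(m+1)}/2$ gives (6). ∎

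**Corollary 1.** *Fix a strongly connected market and $k$. Uniformly over runs, as $t\to\infty$,*

$$\operatorname{dist}\bigl(\mathbf b(t)/t,\mathcal E\bigr)\to0,\qquad \frac{p_i(t)}{\beta_i(t)}\to U_i^*,\qquad \sum_ju_{ij}\frac{b_{ij}(t)}{p_j(t)}\to U_i^* .$$

*Moreover, there is $\kappa>0$ such that $p_i(t)\ge\kappa t$ for all $i$ and all large $t$.*

*Proof.* Take any sequence of runs and times $t\to\infty$ along which $\mathbf b(t)/t\to\bar{\mathbf b}$. By (3), $\bar{\mathbf b}$ is a circulation of total mass one, with throughput $\bar{\mathbf p}=\lim\mathbf p(t)/t$.

Suppose $il\in E$, $\bar p_i>0$ and $\bar p_l=0$. Choose $j$ with $\bar b_{ij}>0$, so that $\bar p_j>0$. Then

$$s_{ij}(t)\ge\log\frac{u_{il}\,p_j(t)}{u_{ij}\,p_l(t)}\to\infty,$$

which contradicts (4). Strong connectivity now gives $\bar{\mathbf p}>0$.

The slacks are continuous at $\bar{\mathbf p}$ and invariant under scaling of prices. Since $\Phi_t/t\to0$, the circulation $\bar{\mathbf b}$ uses only best edges, so $\bar{\mathbf b}\in\mathcal E$. Every sequence of runs and times tending to infinity has such a convergent subsequence. Together with Theorem 1, this proves all the claims. ∎

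### 3.2 Proof of Lemma 1

Unprimed quantities refer to time $t$ and primed ones to time $t'$. Put

$$\zeta_j=\log(p_j'/p_j),\qquad \xi_i=\log(\beta_i'/\beta_i).$$

No price falls or grows by a factor greater than $t'+1$, so these numbers lie in $[0,\Lambda]$. Since $s'_{ij}-s_{ij}=\zeta_j-\xi_i$, inequality (3) gives

$$
\begin{aligned}
\Phi_{t'}-\Phi_t&=\sum_{ij}c_{ij}s'_{ij}+\sum_j(p_j-1)\zeta_j-\sum_io_i\xi_i\\
&\le\sum_{ij}c_{ij}s'_{ij}+\sum_ip_i(\zeta_i-\xi_i)+(n+k)\Lambda .
\end{aligned}\tag{7}
$$

Just before the last use of $ij$ in $W$, this edge was best and good $j$ had price $p_j+r_{ij}-1$. As $\beta_i$ never falls,

$$u_{ij}\beta_i'\ge p_j+r_{ij}-1.\tag{8}$$

**The first sum.** By (8) and $p_j\ge1$,

$$s'_{ij}\le\log\frac{p_j+c_j}{p_j+r_{ij}-1}\le\log\frac{c_j+1}{r_{ij}} .$$

Using $c_j\log(1+1/c_j)\le1$, we obtain

$$\sum_{ij}c_{ij}s'_{ij}\le L(W)+n.\tag{9}$$

**The second sum.** By (8), the inequality $u_{ij}\beta_i\le p_j$ and concavity of the logarithm, every edge used in $W$ satisfies

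$$\xi_i\ge\log\Bigl(1+\frac{r_{ij}-1}{p_j}\Bigr)\ge\frac{r_{ij}-1}{c_j}\,\zeta_j .\tag{10}$$

Agents with $c_i=0$ contribute at most zero to the second sum. For every other agent, spread her term evenly over the $c_i$ payments she receives. Each of them is charged

$$g_i=\frac{p_i}{c_i}(\zeta_i-\xi_i)=\gamma_i\Bigl(1-\frac{\xi_i}{\zeta_i}\Bigr)\le1,\qquad\text{where }\gamma_i=\frac{\zeta_i}{e^{\zeta_i}-1}\in(0,1).$$

For these agents define the potential

$$\pi_i=\log(c_i/p_i')=\log(1-e^{-\zeta_i})\in[-\Lambda,0].$$

The function $x\mapsto\log(1-e^{-e^x})$ has the decreasing derivative $e^x/(e^{e^x}-1)$, so it is concave. Its tangent inequality at $x=\log\zeta_i$ reads

$$\gamma_i\log(\zeta_i/\zeta_j)\le\pi_i-\pi_j.\tag{11}$$

Consider a payment to $i$ in $W$, and follow its coin. There are three cases.

- The coin does not move again in $W$. We use $g_i\le1$. This case occurs at most $k$ times.
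- Its next move is a payment in $W$ to $j$ of rank one. We use $g_i\le\pi_i-\pi_j+1+\Lambda$. This case occurs at most $n$ times.
- Its next move is a payment in $W$ to $j$ of rank $\rho\ge2$. Then $r_{ij}\ge\rho$. From $1-x\le-\log x$, (10) and (11),

$$g_i\le\gamma_i\log\frac{\zeta_i}{\zeta_j}+\gamma_i\log\frac{c_j}{r_{ij}-1}\le\pi_i-\pi_j+\log\frac{c_j}{r_{ij}}+\log\frac{\rho}{\rho-1}.$$

Now add the charges. Along each coin's route the potentials telescope to at most $\Lambda$. Each payment is the next move of at most one earlier payment. Hence the terms $\log(c_j/r_{ij})$ sum to at most $L(W)$, and the terms $\log\frac\rho{\rho-1}$ sum to at most $\sum_{j:c_j>0}\log c_j\le n\Lambda$. Therefore

$$\sum_ip_i(\zeta_i-\xi_i)\le L(W)+n\Lambda+(n+k)(1+\Lambda).$$

Combining this with (7), (9) and $\Lambda\ge1$ proves the lemma. ∎

### 3.3 Proof of Lemma 2

For integers $c,M\ge0$ and real $w>0$, the binomial theorem gives $\binom{c+M}{M}w^M\le(1+w)^{c+M}$. Consequently

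$$\sum_{\rho=1}^c\log\Bigl(1+\frac M\rho\Bigr)=\log\binom{c+M}{M}\le cw+M\log\Bigl(1+\frac1w\Bigr).\tag{12}$$

**Part (a).** Draw a uniformly random payment of $W$. Let $\mathsf i,\mathsf j,\mathsf a$ be its buyer, seller and block. By the chain rule for mutual information,

$$I(W)=I(\mathsf j;\mathsf a)+I(\mathsf i;\mathsf a\mid\mathsf j).$$

Let $\bar r_{ij}$ count the payments of $W$ to $j$ up to the end of the block containing the last use of $ij$. Given the edge $ij$, the block $\mathsf a$ lies in a set that has probability $\bar r_{ij}/c_j$ given only the seller $j$. The Kullback–Leibler divergence of the first conditional law from the second is thus at least $\log(c_j/\bar r_{ij})$. Averaging gives

$$\sum_{ij}c_{ij}\log\frac{c_j}{\bar r_{ij}}\le N\,I(\mathsf i;\mathsf a\mid\mathsf j).\tag{13}$$

Let $M_j$ be the largest number of payments to $j$ in one block. Then $\bar r_{ij}\le r_{ij}+M_j$, and every payment along $ij$ has rank at most $r_{ij}$. By (12) with $w=1/\sqrt K$,

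$$\sum_{ij}c_{ij}\log\frac{\bar r_{ij}}{r_{ij}}\le\sum_j\sum_{\rho=1}^{c_j}\log\Bigl(1+\frac{M_j}\rho\Bigr)\le\frac N{\sqrt K}+\sum_jM_j\log(1+\sqrt K).\tag{14}$$

Finally, use the Gibbs inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. Take $P$ to be the law of $\mathsf a$ given $\mathsf j=j$, and $Q$ to be uniform. Let $f$ equal $\log(1+\sqrt K)$ on one block attaining $M_j$ and zero elsewhere, so that $\mathbb E_Qe^f=1+1/\sqrt K$. Multiplying by $c_j$ and summing gives

$$\sum_jM_j\log(1+\sqrt K)\le N\,I(\mathsf j;\mathsf a)+N/\sqrt K.$$

Together with (13) and (14), this proves (a).

**Part (b).** Now let $M_j$ count the payments to $j$ in $W_K$. Then $\sum_jM_j=N/K$, and the hypothesis gives $c_j\le r_{ij}+M_j$. Thus

$$L(W)\le\sum_j\sum_{\rho=1}^{c_j}\log(1+M_j/\rho).$$

Apply (12) with $w=1/K$. ∎

## 4 Nondegenerate Markets

Call a market *nondegenerate* if it has an equilibrium $\mathbf b^*$ in which every best edge carries money. Let $F$ be the support of $\mathbf b^*$. Since $\mathbf b^*$ is a circulation, $(A,F)$ is a disjoint union of strongly connected components, which we call *groups*.

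**Theorem 3.** *In a nondegenerate strongly connected market, every run satisfies*

$$\operatorname{dist}\bigl(\mathbf b(t)/t,\mathcal E\bigr)=O(\log t/t).$$

*If there is only one group, the distance is $O(1/t)$. The constants depend only on the market and $k$.*

The next two propositions, proved in Appendices B and C, describe the scope of the theorem.

**Proposition 2.** *For each strongly connected digraph, the market is nondegenerate for Lebesgue-almost all $\mathbf u\in\mathbb R_{>0}^E$.*

**Proposition 3.** *Let $k=1$. In some nondegenerate two-agent market, the distance is $\Omega(\log t/t)$ and $\mathbf p(t)/t$ does not converge. In some four-agent market, the distance is $\Omega(t^{-1/2})$.*

In the rest of this section, constants may depend on the market and $k$. Let $\mathbf p^*$ and $\boldsymbol\beta^*$ belong to $\mathbf b^*$, and put

$$z_j(t)=\frac{p_j(t)}{p_j^*},\qquad\theta_{ij}=\frac{p_j^*}{u_{ij}\beta_i^*}\ge1 .$$

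Then $\theta_{ij}=1$ exactly on $F$, and agent $i$ always pays a seller $j$ minimizing $\theta_{ij}z_j$. This minimum equals $\beta_i(t)/\beta_i^*$. Since $U_i^*=p_i^*/\beta_i^*$, Corollary 1 gives, uniformly over runs,

$$\min_{j:ij\in E}\frac{\theta_{ij}z_j(t)}{z_i(t)}\to1.\tag{15}$$

Let $\chi(t)$ be one plus the number of payments outside $F$ up to time $t$.

**Lemma 3.** *We have $\chi(t)=O(\log t)$. If there is one group, then $\chi(t)=O(1)$.*

**Lemma 4.** *If $i$ and $j$ lie in the same group, then $|z_i(t)-z_j(t)|=O(\chi(t))$.*

*Proof of Theorem 3.* Let $\mathcal C$ be the polyhedral cone of circulations supported on $F$ whose throughput $\mathbf q$ satisfies

$$q_i/p_i^*\le\theta_{ij}\,q_j/p_j^*\qquad\forall ij\in E.$$

Every nonzero element of $\mathcal C$ is an equilibrium. Indeed, strong connectivity forces $\mathbf q>0$, and the inequalities on $F$ force $q_i/p_i^*$ to be constant on each group. The remaining inequalities then say that the edges of $F$ are best.

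We claim that $z_i(t)\le\theta_{ij}z_j(t)+O(\chi(t))$ for every $ij\in E$. If $i$ has never paid along $F$, then $z_i(t)=O(\chi(t))$ by (3). Otherwise, let her last such payment use $il$, and let $t_1$ be the time just before it. Since then she has made at most $\chi(t)$ payments, so she has received at most $\chi(t)+k$. By Lemma 4 and her choice of $l$,

$$z_i(t)\le z_i(t_1)+O(\chi(t))\le z_l(t_1)+O(\chi(t))\le\theta_{ij}z_j(t)+O(\chi(t)).$$

Thus $\mathbf b(t)$ violates each constraint defining $\mathcal C$ by $O(\chi(t))$. Hoffman's theorem [14] says that the distance to the solution set of a fixed feasible linear system is at most a constant times the largest violation. So $\mathbf b(t)$ is within $O(\chi(t))$ of a point of $\mathcal C$, whose total mass is $t+O(\chi(t))$. Normalize this point and apply Lemma 3. ∎

### 4.1 Proof of Lemma 3

Choose $\delta>0$ with $(1+\delta)^{2n}<\theta_{ij}$ for all $ij\in E\setminus F$. From some time $t_0$ on, the ratio in (15) lies between $1/(1+\delta)$ and $1+\delta$, and all prices are at least $\kappa t$.

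Let $t\ge t_0$. Between times $t$ and $(1+\delta\kappa)t$, no price grows by a factor greater than $1+\delta$. Every edge used in this period therefore satisfies

$$\theta_{ij}z_j(t)\le(1+\delta)^2z_i(t).$$

Multiplying around a simple cycle of such edges gives $\prod\theta_{ij}\le(1+\delta)^{2n}$, so the cycle lies in $F$. Each coin's route splits into simple cycles and one simple path. Hence at most $kn$ payments in the period are outside $F$. As $O(\log t)$ such periods cover $[t_0,t]$, the first claim follows.

Suppose there is one group. After time $t_0$ we have $z_i\le(1+\delta)z_j$ on every edge $ij\in F$, and hence $z_i\le(1+\delta)^nz_j$ for all pairs $i,j$. An edge used after $t_0$ thus has $\theta_{ij}\le(1+\delta)^{n+1}$ and lies in $F$. ∎

### 4.2 Proof of Lemma 4

Fix a group $S$. In this proof, vertices range over $S$ and edges over the edges of $F$ inside $S$. For $\mathbf z\in\mathbb R^S$ put

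$$y_i=\min_{j:ij\in F}z_j,\qquad\omega(\mathbf z)=\max_iz_i-\min_iz_i,$$

$$G(\mathbf z)=\sum_ip_i^*(z_i-y_i)=\sum_{ij}b^*_{ij}(z_j-y_i)\ge0.$$

We first bound $\omega$ in terms of $G$, and then bound $G$.

**Bounding $\omega$.** Let $\mathcal V$ be the linear space of those $\mathbf z$ for which $(p_i^*z_i)_i$ is the throughput of a signed circulation $\mathbf f$. It contains the constant vectors.

Suppose $\mathbf z\in\mathcal V$ and $G(\mathbf z)=0$. Then $z_j=y_i$ on every edge, so

$$\sum_ip_i^*z_i(z_i-y_i)=\sum_{ij}f_{ij}(z_j-y_i)=0,\qquad\sum_ip_i^*y_i^2=\sum_{ij}b^*_{ij}z_j^2=\sum_jp_j^*z_j^2.$$

These identities give $\sum_ip_i^*(z_i-y_i)^2=0$. Thus $z_i=z_j$ on every edge, and $\mathbf z$ is constant.

Both $\omega$ and $G$ are Lipschitz, positively homogeneous and invariant under adding constants. Compactness of $\{\mathbf z\in\mathcal V:\min_i z_i=0,\ \max_i z_i=1\}$ now gives $\omega=O(G)$ on $\mathcal V$.

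The restriction of $\mathbf b(t)$ to the edges under consideration has inflow and outflow $p_i(t)+O(\chi(t))$ at each vertex. Correcting its imbalance along a spanning tree shows that $\mathbf z(t)$ is within $O(\chi(t))$ of $\mathcal V$. Therefore

$$\omega(\mathbf z(t))=O\bigl(G(\mathbf z(t))+\chi(t)\bigr).\tag{16}$$

**Passing to a limit.** It remains to prove $G(\mathbf z(t))=O(\chi(t))$. Suppose not. For each integer $\nu$, choose a run in which $G(\mathbf z(t))>\nu\chi(t)$ at some time. Let $t_\nu$ be the first such time and $R_\nu=G(\mathbf z(t_\nu))$. Then

$$R_\nu\to\infty,\qquad t_\nu\to\infty,\qquad\chi(t_\nu)=o(R_\nu),\qquad G(\mathbf z(t))\le R_\nu\ \text{ for }t\le t_\nu.$$

By (15) and strong connectivity of $S$, we have $\omega(\mathbf z(t))=o(t)$, so $R_\nu=o(t_\nu)$. Let $T_\nu$ be the number of payments along $F$ inside $S$ up to time $t_\nu$. Since $T_\nu\ge\kappa t_\nu-\chi(t_\nu)$, we get $T_\nu/R_\nu\to\infty$.

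Let $\hat{\mathbf b}(\sigma)$ count the first $\sigma$ of these payments, interpolated linearly, and put $\hat z_j(\sigma)=\sum_i\hat b_{ij}(\sigma)/p_j^*$. Up to errors $o(R_\nu)$, uniformly in $\sigma\le T_\nu$, the vector $\hat{\mathbf b}(\sigma)$ is a circulation and $\hat{\mathbf z}(\sigma)$ equals $\mathbf z$ at the corresponding times of the run. For $-T_\nu/R_\nu\le\tau\le0$, consider

$$\frac{\hat{\mathbf b}(T_\nu+\tau R_\nu)-\hat{\mathbf b}(T_\nu)}{R_\nu},\qquad\frac{\hat{\mathbf z}(T_\nu+\tau R_\nu)-\min_i\hat z_i(T_\nu)\,\mathbf 1}{R_\nu}.$$

These functions are uniformly Lipschitz, and by (16) they are bounded at $\tau=0$. A subsequence converges locally uniformly to Lipschitz functions $\mathbf B,\mathbf Z$ on $(-\infty,0]$. Put $Y_i=\min_{j:ij\in F}Z_j$. The limit has three properties.

1. $G(\mathbf Z(\tau))\le1=G(\mathbf Z(0))$, and $\omega(\mathbf Z(\tau))$ is bounded.
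2. Almost everywhere, $\dot{\mathbf B}$ is a circulation of total mass one with throughput $(p_i^*\dot Z_i)_i$.
3. If $Z_j(\tau)>Y_i(\tau)$, then $B_{ij}$ is constant near $\tau$. Indeed, for large $\nu$ the edge $ij$ is not best during the corresponding period.

**The contradiction.** Take $\tau<0$ at which $\mathbf B,\mathbf Z,\mathbf Y$ are differentiable. All their derivatives are nonnegative. If $\dot B_{ij}>0$, then $\dot Z_i,\dot Z_j>0$ by property 2. Also, the nonnegative function $Z_j-Y_i$ vanishes at $\tau$ by property 3, so $\dot Y_i=\dot Z_j$. Using $p_i^*=\sum_j\dot B_{ij}/\dot Z_i$ whenever $\dot Z_i>0$, we obtain

$$-\frac{d}{d\tau}G(\mathbf Z)=\sum_{i:\dot Z_i=0}p_i^*\dot Y_i+\sum_{ij:\dot B_{ij}>0}\dot B_{ij}\Bigl(\frac{\dot Z_j}{\dot Z_i}-1-\log\frac{\dot Z_j}{\dot Z_i}\Bigr).$$

The logarithms could be inserted because they sum to zero against a circulation.

Every term on the right is nonnegative, so $G(\mathbf Z)$ is nonincreasing. Property 1 then forces $G(\mathbf Z)\equiv1$, and every term vanishes almost everywhere. Hence $\dot{\mathbf Y}=\dot{\mathbf Z}$ almost everywhere, and $\mathbf v=\mathbf Z-\mathbf Y$ is a constant vector with $\sum_ip_i^*v_i=1$.

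On the other hand, properties 2 and 3 give

$$\sum_ip_i^*v_i\dot Z_i=\sum_{ij}\dot B_{ij}(Z_i-Z_j)=0.$$

Since $\sum_ip_i^*\dot Z_i=1$ and $\omega(\mathbf Z)$ is bounded, every $Z_i$ increases by $X/\sum_jp_j^*+O(1)$ over $[-X,0]$. Integrate the last display over this interval, divide by $X$, and let $X\to\infty$. This yields $\sum_ip_i^*v_i=0$, a contradiction. ∎

## 5 Future Work

Theorem 2 gives polynomially many payments for each fixed $\varepsilon$. We do not know whether a bound polynomial in $m$, $k$ and $1/\varepsilon$ holds. For degenerate markets, the worst exponent of the distance to equilibrium is also open; Proposition 3 shows that it is at most $1/2$. It would be useful to know how outdated the prices seen by a paying agent may be before convergence fails.

## Appendix A. Proof of Proposition 1

Let $u_{11}=2$, $u_{12}=u_{21}=1$ and $u_{22}=0$. Every feasible payment vector of (1) has $b_{11}=x\ge0$ and $b_{12}=b_{21}=y\ge1$. Start at $(x,y)=(0,1)$. The prices are $(1,1)$, and the second step gives $\boldsymbol\beta=(1/2,1)$. For this $\boldsymbol\beta$, the objective is

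$$(x+y)\log(x+y)+y\log y+y\log2 .$$

It is minimized at $(0,1)$. A minimizer of a differentiable convex function over a convex set is fixed by every projected gradient step, so neither step moves. The point is not an equilibrium, since agent 1 buys good 2 although her own good offers twice the bang per buck. ∎

## Appendix B. Proof of Proposition 2

Fix a set $F\subseteq E$, a simple cycle $\Gamma$ and an edge $e\in\Gamma\setminus F$. Consider the utility vectors admitting an equilibrium with support $F$ in which all edges of $\Gamma$ are best.

Such an equilibrium remains one when the utilities outside $F$ are set to zero. By Theorem 1, the values $U_i^*$ are therefore determined by $\mathbf u|_F$. A best edge satisfies $u_{ij}=U_i^*p_j/p_i$, so

$$\prod_{ij\in\Gamma}u_{ij}=\prod_{ij\in\Gamma}U_i^*.$$

This determines $u_e$ from the other utilities. The set under consideration is semialgebraic, hence measurable, and it is null by Fubini's theorem. There are finitely many triples $(F,\Gamma,e)$.

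Outside these null sets, take any equilibrium and let $F$ be its support. No best edge outside $F$ lies on a cycle of best edges. We can therefore number the strongly connected components of $(A,F)$ so that every such edge leads to a component with a higher number. Multiply the prices and payments in component $g$ by $(1+\delta)^g$. For small $\delta>0$, the result is an equilibrium whose best edges are exactly $F$. ∎

## Appendix C. Proof of Proposition 3

**Two agents.** Let $u_{11}=u_{22}=2$ and $u_{12}=u_{21}=1$. Equal prices give an equilibrium whose best edges are the two loops, so the market is nondegenerate. The edges $12$ and $21$ cannot both be best, so every equilibrium has $b_{12}=b_{21}=0$.

The coin stays with agent 1 only if $p_1\le2p_2$, and leaves her only if $p_1\ge2p_2$. The symmetric statement holds for agent 2. Thus $p_1/p_2$ is infinitely often at least $2$ and infinitely often at most $1/2$. Each stay multiplies $p_1+p_2=t+2$ by a bounded factor, so $b_{12}(t)=\Omega(\log t)$.

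**Four agents.** Take the path $1-2-3-4$, with edges in both directions and unit utilities. Every circulation has $b_{ij}=b_{ji}$. An equilibrium with $b_{23}>0$ would satisfy $p_2>p_1\ge p_3>p_4\ge p_2$. Hence no equilibrium uses the middle edges.

In a run, let $D(t)=b_{23}(t)+b_{32}(t)$. The greedy rule maintains $p_1\le p_3+1$ and $p_4\le p_2+1$. Also $|p_1-p_2|\le D+1$ and $|p_3-p_4|\le D+1$, so $|p_1-p_4|\le D+2$.

Between uses of the middle edges, every second payment moves $p_1-p_4$ by one in the same direction. Each such stretch up to time $t$ thus has length $O(D(t)+1)$. It follows that $t=O((D(t)+1)^2)$, that is, $D(t)=\Omega(\sqrt t)$. ∎
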